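# The Price of Perfect Stealth in Attacks on Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang and Wang (2024) called a reward poisoning attack stealthy if their test of homogeneity flags it with probability at most the test's false-alarm level, and they gave stealthy attacks of logarithmic cost. We determine the cost of stealth when the learner may use any valid test and the attacker does not know the reward gaps. One explicit, public test already excludes every polylogarithmic cost guarantee. On the other hand, we construct an attack that always succeeds and that no valid test can detect. It clips the rewards of the target arm at their own record values. Against UCB1 with $N$ arms and horizon $T$, its expected cost exceeds the sum of the gaps by at most $(2+o(1))\sigma\sqrt{(N-1)T}$. We prove that this is optimal, including the constant. We also find the exact constants for $\epsilon$-greedy and for attacks that concede a small advantage to the detector.

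## 1 Introduction

A stochastic multi-armed bandit (MAB) algorithm learns from the rewards it is shown, so an attacker who edits those rewards can steer it toward a target arm. Such attacks are cheap. Without knowing the mean rewards, an attacker can control UCB1 or $\epsilon$-greedy at cost $O(\log T)$ (Jun et al., 2018), and about $\sqrt{\log T}$ suffices against UCB1 (Zuo, 2024).

Wang, Wang and Wang (2024), henceforth WWW, asked whether an attack can also avoid detection. They proposed a test that checks each arm's running averages for consistency. Under this test, attackability is decided by the first reward of the game. If that reward comes from a non-target arm and is too large, an undetected attack fails. Otherwise they obtain a stealthy attack of cost $O(\log T)$.

Their guarantee concerns one test, and we ask how far it can be strengthened. We keep their model of sub-Gaussian rewards with unknown, unbounded means. Like Zuo (2024), we let the target be pulled first. This removes the obstruction found by WWW, and their test then costs the attacker almost nothing.

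A second obstruction remains. To place the other arms below the target, the attacker has to use the first target reward. The other arms then become correlated with the noise in that reward, which never happens in an honest run. Section 4 turns this observation into a detector. Section 5 shows how to erase the correlation exactly, at the least possible price.

For UCB1 and fixed $N$, the results are as follows. The overhead is the worst-case expected cost beyond the sum of the gaps, including a charge for non-target pulls.

| Requirement on the attack | Optimal overhead |
|---|---|
| Passes the test of WWW | $O(N\sigma\sqrt{\log T})$ |
| No test has advantage above $\gamma$, where $T^{-1/2}\ll\gamma\ll(\log T)^{-1/2}$ | $(\tfrac12+o(1))\,\sigma(N-1)/\gamma$ |
| No test has any advantage | $(2+o(1))\,\sigma\sqrt{(N-1)T}$ |

Our contributions are these.

- We give a single test under which stealth, as defined by WWW, has polynomial cost. The result covers every learner, however randomized, that starts by pulling each arm once and gives a clearly suboptimal target at most half of the rounds on average.
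- We give an attack whose transcript is distributed exactly as an honest run in a random $\sigma$-sub-Gaussian environment. It needs no information about the true environment.
- We prove matching lower bounds, with exact leading constants, for UCB1 and $\epsilon$-greedy.

## 2 Related Work

Reward poisoning of stochastic bandits was introduced by Jun et al. (2018). Liu and Shroff (2019) studied an attack that shifts the non-target arms by constants. That attack is undetectable, but it needs a prior bound on the gaps. Their adaptive attack needs no such bound and has no stealth guarantee. Our results give the price of having both properties. Zuo (2024) proved cost lower bounds of order $\sqrt{\log T}$ for UCB and $\log T$ for $\epsilon$-greedy. Zeng et al. (2026) obtained polynomial costs for offline injection attacks, where bounded rewards force the attacker to spend on the target arm. Here rewards are unbounded, and it is stealth that forces this spending.

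Most defenses either tolerate corruption (Lykouris et al., 2018) or verify some of the rewards (Rangi et al., 2022). Wang, Xu and Wang (2022) raised the problem of attacking a learner that tests for changes, and WWW is the work closest to ours. We borrow from WWW the device of positioning each non-target arm, at its first pull, relative to the first reward of the game.

Undetectability against all tests has been studied in steganography (Cachin, 1998), control (Bai et al., 2017) and reinforcement learning (Russo and Proutiere, 2022; Franzmeyer et al., 2024). In those works the attacker knows the honest model or can sample from it in advance. Our attacker must learn from the same samples that it forwards. This is related in spirit to sample amplification (Axelrod et al., 2020), data fission (Leiner et al., 2025) and quantum information–disturbance trade-offs (Fuchs, 1996), though we use none of their results. Our attack rests on the classical structure of record values (Resnick, 1987).

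## 3 Preliminaries

There are $N\ge2$ arms and $T$ rounds. An *environment* is a tuple $(F_1,\dots,F_N)$ of $\sigma$-sub-Gaussian distributions with arbitrary real means $\mu_i$. The target is arm $K$. Put $\Delta_i=(\mu_i-\mu_K)^+$ and $\Delta=\sum_i\Delta_i$.

We draw independent rewards $X_{i,j}\sim F_i$, $j\ge1$, in advance. At the $j$-th pull of arm $i$, the attacker sees $X_{i,j}$ and delivers $Y_{i,j}$. It may randomize and may alter any reward, including the first. It knows $N,T,\sigma,K$, the learner and the detector, but not the environment. We abbreviate
$$X_j=X_{K,j},\qquad Y_j=Y_{K,j},\qquad Z_i=Y_{i,1},\qquad Z=(Z_i)_{i\ne K}.$$

Let $N_i(t)$ count the pulls of arm $i$ up to time $t$. The cost $C(T)$ is the sum of $|Y_{i,j}-X_{i,j}|$ over all pulls, and $C_K(T)$ is the part spent on the target. To account for cost and success together, define the *loss* and the *target loss*
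$$\Lambda=C(T)+2\sigma\,(T-N_K(T)),\qquad \Lambda_K=C_K(T)+2\sigma\,(T-N_K(T)).$$
For our attacks the second term has expectation $O(\sigma N\log T)$.

**Learners.** Every learner pulls each arm once in the first $N$ rounds, in a fixed order. Our attacks assume that the target comes first, while our lower bounds hold for any order. Write $\hat\mu_i$ for the average delivered reward of arm $i$. We use the algorithms of Auer et al. (2002) as specified by WWW.

- UCB1 maximizes $\hat\mu_i(t-1)+3\sigma\sqrt{\log t/N_i(t-1)}$.
- $\epsilon$-greedy pulls a uniform arm with probability $\epsilon_t=\min\{1,cN/t\}$, for a constant $c\ge3$. Otherwise it maximizes $\hat\mu_i(t-1)$.

Call the initial pulls and the uniform pulls *forced*. Let $m$ be the expected number of forced pulls of one arm, and put $M=(N-1)m$. Thus $m=1$ for UCB1 and $m=(c+o(1))\log T$ for $\epsilon$-greedy.

For any learner, let $\zeta_T$ be the supremum of $\mathbb E N_K(T)/T$ over unattacked environments with $\max_i\Delta_i\ge\sigma$. Both algorithms have $\zeta_T\to0$ (Lemma 5).

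**Detectors.** A detector is a possibly randomized rule that reads the learner's transcript and may raise an alarm. It has *level* $\delta$ if its alarm probability is at most $\delta$ in every unattacked environment. An attack *passes* this detector if the alarm probability under attack is also at most $\delta$ in every environment.

WWW define stealth as passing their test. That test raises an alarm if, for some arm, the open intervals of radius
$$\beta(j)=\sqrt{\frac{2\sigma^2}{j}\log\frac{\pi^2Nj^2}{3\delta}}$$
around the averages of its first $j$ rewards have empty intersection.

## 4 Detection Method

The test of WWW examines each arm separately. Ours uses a relation between arms: in an honest run, the first target reward is exchangeable with the later ones, even given the first rewards of the other arms.

**Detection method.** The parameters are $\delta\in(0,\frac12]$ and a positive integer $n$. Measure rewards in units of $\sigma$. Let $[y]$ denote $y$ clipped to $[-2,2]$, and put $r=1+2\sqrt{\log T}$.

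After round $T\ge3$, draw a uniform arm $i\ne K$ and a uniform pair of distinct indices $J,J'\in\{2,\dots,T\}$. If $\max\{J,J'\}>N_K(T)$, set $S=-7$. Otherwise set
$$S=\mathbf 1\{Z_i\ge-n\}\,[Y_1-Y_J]+2\Big(\big|[Y_1-Y_{J'}]\big|-\big|[Y_J-Y_{J'}]\big|\Big)+\mathbf 1\{Z_i>Y_J+r\}-\frac1T.\tag{1}$$
Then $|S|\le7$. Raise an alarm with probability $\delta(1+S/7)$. We call this detector $\mathcal D_n$.

The first term of (1) looks for correlation between arm $i$ and the first target reward. The second stops the attacker from hiding that correlation by perturbing the first target reward. The third checks that an arm which lost to the target did not start far above it.

**Lemma 1.** If $\zeta_T\le\frac12$, then $\mathcal D_n$ has level $\delta$.

The next theorem says that the attacker must either push the other arms far down or pay heavily on the target. Put $c_0=1/4000$.

**Theorem 1.** Let $\zeta_T\le\frac12$ and $2+2\sqrt{\log T}<n\le c_0T$. Suppose an attack triggers $\mathcal D_n$ with probability at most $\delta(1+c_0/n)$ in every environment. Then at least one of the following holds.

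(a) In an environment where every non-target arm has gap $2\sigma$, we have $C(T)\ge(N-1)\sigma n/2$ with probability at least $2/3$.

(b) In an environment with all gaps at most $2\sigma n$, we have both $\mathbb E\Lambda_K>c_0\sigma T/n$ and $\mathbb P(\Lambda_K>c_0\sigma T/n)>c_0/n$.

Different choices of $n$ exclude different guarantees.

**Corollary 1.** Fix $N$, let $T\to\infty$, and assume $\zeta_T\le\frac12$.

1. Take $n=\lceil e^{\sqrt{\log T}}\rceil$. There is no polynomial $p$ such that, for all large $T$ and all $\eta\in(0,1)$, some attack passes $\mathcal D_n$ and has $\Lambda\le\sigma\,p(\Delta/\sigma,\log T,\log\frac1\eta)$ with probability at least $1-\eta$ in every environment.
2. Take $1\le A\le T^{1/4}$ and $n=\lfloor\sqrt{c_0T/(4AN)}\rfloor$. If an attack passes $\mathcal D_n$ and has $\mathbb E\Lambda\le A\Delta+B$ in every environment, then $B=\Omega(\sigma\sqrt{NT/A})$.
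3. Take $1\le R\le\sqrt T$ and $n=\lfloor c_0T/(2R)\rfloor$. Suppose an attack passes $\mathcal D_n$, never alters a target reward, and has $\mathbb E[T-N_K(T)]\le R$ in every environment. Then $\mathbb E\,C(T)=\Omega(\sigma NT/R)$ in an environment with gaps $2\sigma$.

The attacks of Jun et al., Zuo and WWW all leave the target arm untouched. By part 3, an attack of this kind that passes our test with $O(\log T)$ non-target pulls costs $\Omega(T/\log T)$. A cheaper attack has to corrupt the arm it is promoting.

## 5 Stealthy Attacks

**Definition 1.** An attack is *$\gamma$-stealthy* if, for every $\delta$, every detector of level $\delta$ and every environment, the alarm probability under attack is at most $\delta+\gamma$. It is *perfectly stealthy* if it is $0$-stealthy.

### 5.1 Stealthy Attacks against UCB1 and $\epsilon$-greedy

**The record attack.** Choose a width $L>0$ and put $d=7\sigma\sqrt{\log T}$. On seeing the first target reward, draw $U$ uniformly from $[0,1)$ and set $b=X_1-UL$. Thus $X_1$ lies in the random window $[b,b+L)$.

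- At every pull of an arm $i\ne K$, deliver $Z_i=\min\{X_{i,1},\,b-d\}$.
- Let $z_-$ be the smallest true target reward preceding the first one below $b$. Let $z_+$ be the largest true target reward preceding the first one at or above $b+L$. If the corresponding exit never occurs, put $z_-=-\infty$ or $z_+=+\infty$. At the $j$-th target pull, deliver
$$Y_j=\min\{\max\{X_j,z_-\},z_+\}.$$

This rule can be run online. Rewards before the first exit below $b$ are unaffected by $z_-$, and $z_-$ is known once that exit occurs. The same holds for $z_+$.

The choice of the clipping levels is explained by the following identity.

**Lemma 2.** Let $X,X_1,X_2,\dots$ be i.i.d., and fix $b$ with $\mathbb P(X\ge b)>0$. On the event $X_1\ge b$, let $z$ be the minimum of the terms preceding the first term below $b$, with $z=-\infty$ if no term is below $b$. Conditionally on this event and on $z$, the variables $\max\{X_j,z\}$, $j\ge1$, are i.i.d. with the law of $\max\{X,z\}$. The same holds with "$>b$" and "at most $b$" in place of "$\ge b$" and "below $b$".

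The conclusion includes $j=1$. Conditioning on the window biases the first reward, and clipping gives every later reward exactly the same bias.

**Lemma 3.** The record attack is perfectly stealthy against every learner that pulls the target first.

*Proof.* Given $b$, the sequence $(X_j)$ is an i.i.d. sequence conditioned on $b\le X_1<b+L$. We impose the two inequalities in turn. By Lemma 2, given $X_1\ge b$ and $z_-$, the variables $Y'_j=\max\{X_j,z_-\}$ are i.i.d.

We have $z_-\le X_1=Y'_1$. So, on the event $X_1<b+L$, the level $z_+$ is the same whether computed from $(X_j)$ or from $(Y'_j)$. Now apply Lemma 2 to $(-Y'_j)$. Given $(b,z_-,z_+)$, the $Y_j$ are i.i.d. with law $F_K$ clipped to $[z_-,z_+]$. This law is $\sigma$-sub-Gaussian, with the same $\sigma$, by Lemma 4.

The rewards $X_{i,1}$, $i\ne K$, are independent of these variables. Given them as well, each non-target arm delivers a constant. The transcript is therefore a mixture of unattacked transcripts. A detector of level $\delta$ has alarm probability at most $\delta$ on each component. ∎

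**Theorem 2.** Against UCB1 or $\epsilon$-greedy, the record attack makes every unforced pull a target pull, with probability one. In every environment,
$$\mathbb E\Lambda\le m\Delta+M\Big(\frac L2+d+5\sigma\Big)+\frac{2\sigma^2T}{L}.$$
In particular, $L=2\sigma\sqrt{T/M}$ gives $\mathbb E\Lambda\le m\Delta+2\sigma\sqrt{MT}+M(d+5\sigma)$.

Clipping is rare but expensive. It occurs with probability at most $\mathbb E[\max_{j\le T}X_j-\min_{j\le T}X_j]/L\le2\sigma\sqrt{2\log T}/L$. An attacker who wants a cost bound only with probability $1-\eta$ can therefore take $L$ of order $\sigma\sqrt{\log T}/\eta$. By part 1 of Corollary 1, the dependence on $1/\eta$ cannot be made polylogarithmic.

**The floor attack.** If a small detection advantage is acceptable, the random window alone hides enough. Treat the non-target arms as above, now allowing $L\ge0$, and deliver $Y_j=\max\{X_j,\,X_1-4\sigma\sqrt{\log T}\}$ on the target.

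**Theorem 3.** Against UCB1 or $\epsilon$-greedy, the floor attack makes every unforced pull a target pull, and
$$\mathbb E\Lambda\le m\Delta+M\Big(\frac L2+d+5\sigma\Big)+\sigma .$$
For $L>0$ it is $(\sigma/L+T^{-3})$-stealthy. If $T^3\ge2/\delta$, it passes the test of WWW even with $L=0$.

### 5.2 Optimality of the Attacks

The term $m\Delta$ is the cost of lowering the other arms to the target's mean on their forced pulls. Define the *optimal overhead*
$$B_T(\gamma)=\inf_{\gamma\text{-stealthy attacks}}\ \sup_{\text{environments}}\ \big(\mathbb E\Lambda-m\Delta\big).$$

**Theorem 4.** Let the learner be UCB1 or $\epsilon$-greedy, with the target pulled first. Fix $N$, let $T\to\infty$, and let $0\le\gamma=o(1/\sqrt{\log T})$. Then
$$B_T(\gamma)=\Theta\big(\sigma\min\{\sqrt{MT},\,M/\gamma\}\big).$$
More precisely,
$$B_T(\gamma)=\begin{cases}(2+o(1))\,\sigma\sqrt{MT}&\text{if }\gamma\sqrt{T/M}\to0,\\[2pt](\tfrac12+o(1))\,\sigma M/\gamma&\text{if }\gamma\sqrt{T/M}\to\infty.\end{cases}$$

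So the overhead of perfect stealth is asymptotic to $2\sigma\sqrt{(N-1)T}$ for UCB1 and to $2\sigma\sqrt{c(N-1)T\log T}$ for $\epsilon$-greedy. By part 2 of Corollary 1, replacing $m$ with any polylogarithmic coefficient saves at most a polylogarithmic factor.

The idea of the lower bound is as follows. Suppose a perfectly stealthy attacker distorts the target by $\tau$ per round. Then the law of $Z$ can follow $X_1$ only at a speed of about $\tau/(2\sigma^2)$ in total variation. Since $Z_i$ must stay below $X_1$, it lags behind by about $\sigma^2/\tau$ on average. The overhead is then about $M\sigma^2/\tau+T\tau\ge2\sigma\sqrt{MT}$. The proof in Appendix B.6 allows $\tau$ to vary with the environment.

## 6 Conclusion

Logarithmic-cost stealth does not extend from the test of WWW to all valid tests. When the gaps are unknown, perfect stealth is achievable, and its optimal overhead is $(2+o(1))\sigma\sqrt{MT}$. Our results also limit what detection can achieve, since an overhead of about $\sigma M/(2\gamma)$ holds every test to advantage $\gamma$.

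These conclusions concern the full sub-Gaussian model. The lower bounds use one-point and two-point distributions, and the record attack creates atoms. We leave open the optimal cost when both sides know the shape of the noise.

## A Definitions and Prerequisites

By scaling, we take $\sigma=1$ throughout the appendix.

A variable $X$ is $1$-sub-Gaussian if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ for all real $\lambda$. Its variance is then at most $1$. The difference of two independent such variables exceeds its mean by $y\ge0$ with probability at most $e^{-y^2/4}$. We also use Chebyshev's association inequality: two nondecreasing functions of one real random variable have nonnegative covariance.

The next lemma is an instance of a classical convex-order comparison (Shaked and Shanthikumar, 2007, Chapter 3).

**Lemma 4.** If $X$ is $1$-sub-Gaussian and $\phi$ is nondecreasing and $1$-Lipschitz, then $\phi(X)$ is $1$-sub-Gaussian.

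*Proof.* Put $V=\phi(X)-\mathbb E\phi(X)$ and $W=X-\mathbb EX-V$. For every real $\lambda$, both $W$ and $\lambda e^{\lambda V}$ are nondecreasing functions of $X$, and $\mathbb EW=0$. Hence
$$\mathbb Ee^{\lambda(V+W)}\ge\mathbb Ee^{\lambda V}+\mathbb E[\lambda e^{\lambda V}W]\ge\mathbb Ee^{\lambda V}.\qquad∎$$

**Lemma 5.** For fixed $N$, UCB1 and $\epsilon$-greedy have $\zeta_T\to0$.

*Proof.* Let $\Delta_i\ge1$. Suppose UCB1 pulls $K$ at time $t>N$ with $N_K(t-1)>36\log T$. Then the average of arm $i$ or arm $K$ deviates from its mean, in the direction favoring $K$, by more than its bonus. This has probability at most $2t\cdot t^{-9/2}$. So $\mathbb EN_K(T)\le36\log T+O(1)$.

For $\epsilon$-greedy, both arms have at least $\frac c2\log t$ forced pulls before time $t$ with probability tending to $1$. In that case a greedy pull of $K$ requires one of the two averages to deviate by at least $1/2$. This has probability at most $2\sum_{j\ge(c/2)\log t}e^{-j/8}$. Since $\epsilon_t\to0$, the probability of pulling $K$ at time $t$ tends to $0$ uniformly over these environments. ∎

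**Distortion.** Let $\rho_j=\min\{|Y_j-X_j|,2\}$ for $j\le N_K(T)$, and let $\rho_j=2$ otherwise. Then
$$\sum_{j=2}^T\rho_j\le\Lambda_K.\tag{2}$$
For an attack in an environment $F$, put $\tau(F)=\frac1{T-1}\sum_{j=2}^T\mathbb E\rho_j$. Thus $\tau=\mathbb E\rho_J$, where $J$ always denotes an independent uniform index in $\{2,\dots,T\}$.

**Hard environments.** Let $x_k=-2k$. For $k\ge1$ we define two environments in which every non-target arm always pays $0$.

- In $P_k$, the target always pays $x_k$. The gaps are $2k$.
- In $Q_k$, the target's reward is uniform on $\{x_k,x_{k+1}\}$. The gaps are $2k+1$.

Write $\mathbb E_k$ and $\mathbb P_k$ for expectation and probability under attack in $P_k$. In the first $N$ rounds, the attacker sees only $X_1$ and zeros. This gives the following fact.

**(F)** In $Q_k$, the law of $(X_1,Y_1,Z)$ is the equal mixture of its laws in $P_k$ and $P_{k+1}$, and this triple is independent of $(X_j)_{j\ge2}$.

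## B Details of the Proofs

### B.1 Proof of Lemma 1

Suppose there is no attack, and fix $i$. We must show that $\mathbb ES\le0$.

Let $S^0$ be the sum of the first two terms of (1), evaluated on the rewards drawn in advance, whether or not they are pulled. Then $|S^0|\le6$. Exchanging $X_1$ and $X_J$ changes the sign of $S^0$, so $\mathbb ES^0=0$. With $O=\{J,J'\le N_K(T)\}$,
$$S\le S^0+\mathbf 1_O\big(\mathbf 1\{X_{i,1}>X_J+r\}-1/T\big)-\mathbf 1_{O^c}.$$

If $\Delta_i<1$, then $\mathbb P(X_{i,1}>X_J+r)\le e^{-(r-1)^2/4}=1/T$, so $\mathbb ES\le0$. If $\Delta_i\ge1$, then $\mathbb P(O)\le\mathbb EN_K(T)/T\le\frac12$, so $\mathbb ES\le\mathbb P(O)-\mathbb P(O^c)\le0$. ∎

### B.2 Proof of Theorem 1

Consider the environments $P_1,\dots,P_n$ and $Q_1,\dots,Q_{n-1}$, whose gaps are at most $2n$. Suppose first that $\tau>4c_0/n$ in one of them. By (2),
$$\mathbb E\Lambda_K\ge(T-1)\tau,\qquad \tau\le2c_0/n+2\,\mathbb P(\Lambda_K>c_0T/n).$$
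These inequalities give (b). We now assume that $\tau\le4c_0/n$ in all of these environments, and prove (a).

Define
$$S^*=\mathbf 1\{Z_i\ge-n\}[Y_1-X_J]+2\Big(\big|[Y_1-X_{J'}]\big|-\big|[X_J-X_{J'}]\big|\Big)+\mathbf 1\{Z_i>X_J+r+1\}.$$
On $O$, these three terms exceed their counterparts in (1) by at most $2\rho_J$, $2\rho_J+4\rho_{J'}$ and $\rho_J$, respectively. Off $O$, we have $S^*-S\le14$ and $\rho_J+\rho_{J'}\ge2$. In both cases
$$S^*\le S+7(\rho_J+\rho_{J'})+1/T.$$
The hypotheses give $\mathbb ES\le7c_0/n$ and $1/T\le c_0/n$. So in each of our environments
$$\mathbb ES^*\le\xi:=64c_0/n.$$

Let $w=\min\{|Y_1-X_1|,2\}$ and $g_k=\mathbb P_k(Z_i\ge-n)$, where $i$ is the detector's random arm.

In $P_k$, all the $X_j$ equal $x_k$, so $S^*\ge-w+2w+\mathbf 1\{Z_i>x_k+r+1\}$. Therefore
$$\mathbb E_kw\le\xi,\qquad\mathbb P_k(Z_i>x_k+r+1)\le\xi.$$
Since $n>r+1$, the second inequality with $k=n$ gives $g_n\le\xi$.

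In $Q_k$, replace $Y_1$ by $X_1$ in $S^*$. This changes $S^*$ by at most $4w$, and $\mathbb Ew\le\xi$ by (F). After the replacement, the second term has mean zero and the third is nonnegative. By (F), the first term has mean
$$\mathbb E\big[\mathbf 1\{Z_i\ge-n\}(X_1-\mu_K)\big]=(g_k-g_{k+1})/2.$$
Hence $g_k-g_{k+1}\le10\xi$.

Summing over $k$ gives $g_1\le10n\xi=0.16$. By Markov's inequality, with probability at least $0.68$ in $P_1$, more than half of the non-target arms have $Z_i<-n$. Each such arm costs more than $n$, which proves (a). ∎

### B.3 Proof of Corollary 1

In each part, $n$ satisfies the hypotheses of Theorem 1 for large $T$.

1. Take $\eta=c_0/n$. In case (a) the proposed bound is polylogarithmic in $T$, hence $o(n)$. In case (b) it is $T^{o(1)}=o(T/n)$. Either case contradicts the guarantee.
2. Case (a) gives $B\ge(N-1)(n/3-2A)$, and $A=o(n)$. Case (b) gives $B\ge c_0T/n-2ANn\ge2ANn$. In both cases $B=\Omega(Nn)$.
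3. Here $\mathbb E\Lambda_K\le2R\le c_0T/n$, so (a) holds. ∎

### B.4 Proof of Lemma 2

Let $p=\mathbb P(X<b)$, or $p=\mathbb P(X\le b)$ for the second version. The case $p=0$ is trivial, so assume $0<p<1$.

Write $X_j=q(V_j)$, where $q$ is the quantile function and the $V_j$ are independent and uniform on $(0,1)$. Almost surely the first exit occurs at $\theta=\min\{j:V_j<p\}$. On $\{\theta>1\}$, put
$$v=\min_{j<\theta}V_j,\qquad W_j=\max\{V_j,v\}.$$
Since $q$ is nondecreasing, $z=q(v)$ and $\max\{X_j,z\}=q(W_j)$.

Let $\pi_v$ be the law of $\max\{V_1,v\}$ for fixed $v$. It consists of an atom of mass $v$ at $v$ and Lebesgue measure on $(v,1)$. We claim that the law of $(v,W)$, restricted to $\{\theta>1\}$, is
$$\frac p{v^2}\,dv\;\pi_v^{\otimes\infty}(dW),\qquad p<v<1.\tag{3}$$

Under both measures, the value $v$ almost surely occurs at least twice in $W$. It therefore suffices to compare them on the event that its first two occurrences are at given positions $l<l'$.

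- Under (3), these two positions contribute a factor $v^2$. What remains is $p\,dv$, Lebesgue measure on $(v,1)$ for each other position before $l'$, and independent $\pi_v$ coordinates after $l'$.
- For the actual sequence, the event says that $\theta=l'$ and that the minimum is attained at $l$. The variable $V_l$ contributes $dv$, and the condition $V_{l'}<p$ contributes $p$. Each other position before $l'$ contributes Lebesgue measure on $(v,1)$. The later $V_j$ are independent uniforms, so the later $W_j$ are independent with law $\pi_v$.

The two descriptions agree, which proves (3). So, given $\theta>1$ and $v$, the variables $q(W_j)$ are i.i.d. with the law of $\max\{X,q(v)\}$. This law depends on $v$ only through $z$. ∎

### B.5 Proofs of Theorems 2 and 3

**Success.** Under either attack, every delivered target reward is at least $b-4\sqrt{\log T}$. Every other delivered reward is at most $b-7\sqrt{\log T}$. A UCB1 bonus lies in $(0,3\sqrt{\log T}]$. So the target has strictly the largest average and strictly the largest index, and every unforced pull goes to it.

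**Non-target arms.** For $i\ne K$,
$$|X_{i,j}-Z_i|\le|X_{i,j}-X_{i,1}|+(X_{i,1}-X_1)^++UL+d.$$
The expectation is at most $\Delta_i+2\sqrt2+L/2+d$, and each such pull adds a further $2$ to the loss. The number of forced pulls of arm $i$ has mean $m$ and is independent of the rewards and of $U$. These arms therefore contribute at most $m\Delta+M(L/2+d+5)$.

**The target under the record attack.** Let $X\sim F_K$ and put $\chi(b)=\operatorname{Cov}(X,\mathbf 1\{X\ge b\})\ge0$. By Fubini's theorem,
$$\int\chi(b)\,db=\mathbb E\Big[(X-\mu_K)\int\big(\mathbf 1\{X\ge b\}-\mathbf 1\{\mu_K\ge b\}\big)\,db\Big]=\operatorname{Var}X\le1.$$

Fix a real number $b$ and an index $j\ge2$, and let $Y'_j=\max\{X_j,z_-\}$. By Lemma 2, $Y'_j$ and $Y'_1=X_1$ have the same law on $\{X_1\ge b\}$. Also, $X_j$ is independent of $X_1$. Hence
$$\mathbb E[Y'_j-X_j;\,X_1\ge b]=\mathbb E[X_1-\mu_K;\,X_1\ge b]=\chi(b).$$

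Now condition on $X_1\ge b$ and $z_-=z$. The same calculation for the upper clipping gives
$$\mathbb E\big[(Y'_j-Y_j)\mathbf 1\{X_1<b+L\}\,\big|\,X_1\ge b,\ z_-=z\big]=\operatorname{Cov}\big(\max\{X,z\},\,\mathbf 1\{\max\{X,z\}\ge b+L\}\big).$$
This covariance is zero if $z\ge b+L$. Otherwise the indicator equals $\mathbf 1\{X\ge b+L\}$. The covariance is then at most $\chi(b+L)$, because $X-\max\{X,z\}$ is nondecreasing in $X$.

In the attack, given the rewards, $b$ has density $L^{-1}\mathbf 1\{b\le X_1<b+L\}$. Both $Y'_j-X_j$ and $Y'_j-Y_j$ are nonnegative, so
$$\mathbb E|Y_j-X_j|\le\frac1L\int\big(\chi(b)+\chi(b+L)\big)\,db\le\frac2L.$$
Since $Y_1=X_1$, summing over $j\le T$ proves Theorem 2.

**The target under the floor attack.** The floor changes a given $X_j$ with probability at most $T^{-4}$. So it is used with probability at most $T^{-3}$. By Cauchy–Schwarz, its expected cost is at most $T\sqrt{2T^{-4}}\le1$.

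For stealth, consider a hypothetical process with no floor and with $b$ replaced by $\mu_K-UL$. Its transcript is a mixture of unattacked transcripts. Given the rewards, the two laws of $b$ are within total variation distance $|X_1-\mu_K|/L$. The two transcripts are therefore within total variation distance $1/L+T^{-3}$.

Finally, a constant arm never triggers the test of WWW. The target triggers it only if the floor is used or, for some $j$, the average of $X_1,\dots,X_j$ is at least $\beta(j)$ away from $\mu_K$. This has probability at most
$$T^{-3}+\sum_{j\ge1}\frac{6\delta}{\pi^2Nj^2}=T^{-3}+\frac\delta N\le\delta.\qquad∎$$

### B.6 Proof of Theorem 4

The upper bounds follow from Theorem 2, and from Theorem 3 with $L=1/(\gamma-T^{-3})$ when $\gamma\ge\sqrt{M/T}$.

For the lower bounds, we first control how quickly the law of $Z$ can change with $X_1$.

**Lemma 6.** For every $\gamma$-stealthy attack there are linear functionals $G_k$ on bounded functions of $Z$ such that, whenever $|h|\le1$,
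$$|G_k(h)|\le1,\qquad|G_k(h)-\mathbb E_kh|\le\tau(P_k)+4\gamma,\qquad|G_k(h)-G_{k+1}(h)|\le2e_k,$$
where
$$e_k=\min\Big\{\tau(Q_k)+4\gamma,\ \ 2\tau(Q_k)+2\gamma+\tfrac2{\sqrt{T-1}}\Big\}.$$

*Proof.* Suppose a statistic satisfies $|S|\le a$ and has $\mathbb ES\le0$ in every unattacked environment. An alarm with probability $\frac12+\frac S{2a}$ has level $\frac12$. Hence $\mathbb ES\le2a\gamma$ under attack.

Let $f_k$ be the piecewise linear function with $f_k(x_l)=(-1)^{k+l}$ for all integers $l$. It is $1$-Lipschitz, takes values in $[-1,1]$, and satisfies $f_{k+1}=-f_k$. Define
$$G_k(h)=\mathbb E_k[h(Z)f_k(Y_1)].$$
The first bound is immediate. Write $f=f_k$ and $h=h(Z)$. By (F), in $Q_k$ we have
$$\mathbb E[hf(Y_1)]=\tfrac12\big(G_k(h)-G_{k+1}(h)\big).\tag{4}$$

*First statistic.* Let $S=hf(Y_1)-hf(Y_J)$ if $J\le N_K(T)$, and let $S=hf(Y_1)-1$ otherwise. Then $|S|\le2$. Without an attack, $S\le h\,(f(X_1)-f(X_J))$, which has mean zero. Under attack, $S\ge h\,(f(Y_1)-f(X_J))-\rho_J$. Therefore
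$$\mathbb E[hf(Y_1)]-\mathbb Eh\cdot\mathbb Ef(X_J)\le\tau+4\gamma.\tag{5}$$

In $P_k$, taking $h\equiv-1$ gives $\mathbb E_k[1-f(Y_1)]\le\tau(P_k)+4\gamma$. Since $1-f\ge0$, the second bound follows. In $Q_k$ we have $\mathbb Ef(X_J)=0$, so (5) bounds (4) by $\tau(Q_k)+4\gamma$.

*Second statistic.* Put
$$\bar f=\frac1{T-1}\sum_{j=2}^Tf(X_j),\qquad R=\frac{\big|\sum_{j=2}^{N_K(T)}f(Y_j)\big|+T-N_K(T)}{T-1}\in[0,1].$$
Let $S=(1+hf(Y_1))(1-R)-1$, so that $|S|\le1$.

Without an attack, $R\ge h\bar f$, and $Z$, $X_1$, $\bar f$ are independent. With $\nu=\mathbb Ef(X_1)$, this gives
$$\mathbb E[S\mid Z]\le(1+h\nu)(1-h\nu)-1\le0.$$

Under attack, $S\ge hf(Y_1)-2R$ and $R\le|\bar f|+\frac1{T-1}\sum_{j=2}^T\rho_j$. In $Q_k$ we have $\mathbb E|\bar f|\le1/\sqrt{T-1}$. So (4) is also at most $2\tau(Q_k)+2\gamma+2/\sqrt{T-1}$.

Applying both estimates to $h$ and to $-h$ gives the third bound. ∎

**Setup.** Let $L=L_T\to\infty$ with $L=O(\sqrt{T/M})$. Consider $\gamma$-stealthy attacks satisfying $\mathbb E\Lambda\le m\Delta+B$ in every environment, where $B=O(ML)$. Fix a constant $\kappa\ge1$, and put $n=\lceil\kappa L\rceil$ and $s=\sqrt L$. All estimates below are uniform over $k\le n+1$.

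By (2), and since $M=O(\log T)$,
$$\tau(P_k),\ \tau(Q_k)=O(ML/T)=o(1).\tag{6}$$
Define the overshoot of arm $i$ and the mean truncated overshoot by
$$D_{k,i}=x_k+s-Z_i,\qquad\omega_k=\frac1{N-1}\sum_{i\ne K}\mathbb E_k\min\{D_{k,i}^+,L\}.$$
Let $\bar\omega$, $\bar\tau$ and $\bar e$ be the averages of $\omega_k$, $\tau(Q_k)$ and $e_k$ over $k=1,\dots,n$.

**Step 1: the overshoot is rarely negative.** Consider the detector that raises an alarm when $J\le N_K(T)$ and $Z_i>Y_J+s-1$. Separating the cases $\Delta_i\ge1$ and $\Delta_i<1$ shows that it has level $\max\{\zeta_T,e^{-(s-2)^2/4}\}=o(1)$.

In $P_k$, it raises an alarm whenever $D_{k,i}<0$ and $\rho_J<1$. Hence
$$\mathbb P_k(D_{k,i}<0)\le o(1)+\gamma+\tau(P_k)=o(1).\tag{7}$$

**Step 2: the attacker pays for overshoot and distortion.** We show that
$$B\ge M\bar\omega+(T-1)\bar\tau-o(ML).\tag{8}$$

Put $m'=1$ for UCB1 and $m'=\lfloor m-m^{2/3}\rfloor$ for $\epsilon$-greedy. Then $m'=(1-o(1))m$. By Chebyshev's inequality for the forced pulls, $N_i(T)\ge m'$ with probability $1-o(1)$ under any attack.

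Let $\bar Z_i$ be the average of the first $m'$ delivered rewards of arm $i$. An alarm on the event $\{N_i(T)\ge m',\ \bar Z_i>Z_i+s\}$ has level $1/s^2$, again by Chebyshev's inequality. So this event has probability $o(1)$ under attack.

Work in $Q_k$, and define $l\in\{k,k+1\}$ by $X_1=x_l$. By these estimates, (7) and (F), with probability $1-o(1)$ we have $N_i(T)\ge m'$, $\bar Z_i\le Z_i+s$ and $D_{l,i}\ge0$. The true rewards of arm $i$ are zero, so on this event its cost is at least
$$-m'\bar Z_i\ge m'(2l+D_{l,i}-2s)\ge m'\big(2k+\min\{D_{l,i}^+,L\}-2s\big).$$
The last expression is always $O(mL)$. The exceptional event therefore changes its expectation by $o(mL)$.

Sum over $i$, and use (F), $\Delta_i=2k+1$ and $s=o(L)$. The expected cost on non-target arms in $Q_k$ is at least
$$m\Delta+M\,\frac{\omega_k+\omega_{k+1}}2-o(ML).$$
The rest of the loss is $\Lambda_K$, whose mean is at least $(T-1)\tau(Q_k)$. Averaging over $k$ proves (8), since shifting the index changes $\bar\omega$ by at most $L/n\le1$.

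**Step 3: overshoot and distortion cannot both be small.** We show that
$$\bar\omega+\frac{L^2}4\,\bar e\ge\Big(1-\frac1{4\kappa}-o(1)\Big)L.\tag{9}$$

Define
$$\psi(y)=\int_0^{y^+}(1-t/L)^+\,dt,\qquad H_k(Z)=\frac1{N-1}\sum_{i\ne K}\psi(D_{k,i})-\frac L4\quad(k\ge0).$$
Since $0\le\psi\le L/2$, we have $|H_k|\le L/4$. Since $D_{k-1,i}=D_{k,i}+2$, we have $0\le H_{k-1}-H_k\le2$. For every real $y$,
$$\psi(y+2)-\psi(y)\ge2\Big(1-\frac{\min\{y^+,L\}+2}L-\mathbf 1\{y<0\}\Big).$$
Together with (6), (7) and the second bound of Lemma 6, this gives
$$G_k(H_{k-1}-H_k)\ge2(1-\omega_k/L)-o(1).$$

On the other hand, summation by parts and the other two bounds of Lemma 6 give
$$\sum_{k=1}^nG_k(H_{k-1}-H_k)=G_1(H_0)-G_{n+1}(H_n)+\sum_{k=1}^n(G_{k+1}-G_k)(H_k)\le\frac L2+\frac L2\,n\bar e.$$
Combine the last two displays and multiply by $L/(2n)$. Since $n\ge\kappa L$, we obtain (9).

**Step 4: choosing $L$.** Take attacks with $B\le B_T(\gamma)+1$. For both choices of $L$ below, the upper bounds already proved give $B=O(ML)$, so the setup applies.

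First let $L=\min\{2\sqrt{(T-1)/M},\,1/(2\gamma)\}$. Then $T-1\ge ML^2/4$, and we use $\bar e\le\bar\tau+4\gamma$. By (8) and (9),
$$B\ge M\Big(\bar\omega+\frac{L^2}4\bar\tau\Big)-o(ML)\ge ML\Big(1-\gamma L-\frac1{4\kappa}-o(1)\Big).$$
Since $\gamma L\le\frac12$, this proves the lower bound of order $\min\{\sqrt{MT},M/\gamma\}$.

If $\gamma\sqrt{T/M}\to0$, then $\gamma L\to0$ and $ML=(2+o(1))\sqrt{MT}$. As $\kappa$ is arbitrary, $B_T(\gamma)\ge(2-o(1))\sqrt{MT}$.

If $\gamma\sqrt{T/M}\to\infty$, take $L=1/\gamma$ instead. By (6), $\bar\tau=O(M/(\gamma T))=o(\gamma)$, and also $T^{-1/2}=o(\gamma)$. The second expression in the definition of $e_k$ gives $\bar e\le(2+o(1))\gamma$. Then (9) gives
$$\bar\omega\ge\Big(\frac12-\frac1{4\kappa}-o(1)\Big)L.$$
By (8), and since $\kappa$ is arbitrary, $B_T(\gamma)\ge(\frac12-o(1))M/\gamma$. ∎
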